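\documentclass[12pt]{article}
\usepackage{natbib,amsmath,amssymb,amsthm,amsfonts}

\newcommand{\mC}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\,{\rm d}}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A short proof of the contour formula for spiked multivariate models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Under a rank one alternative, the likelihood ratios of classical
  multivariate analysis are given by hypergeometric functions of two
  matrices, which Dharmawansa and Johnstone reduced to one contour
  integral. This note proves their formula by integrating a single
  series term by term. The difficult case, that of real matrices of
  odd dimension, comes down to showing that a periodic function is
  constant, and needs neither matrix integrals nor induction. The
  argument is valid for every Jack parameter, whenever the contour
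  integral converges.
\end{abstract}

\section{Introduction}

Many tests on Gaussian multivariate data depend only on a set of
sample eigenvalues. In each of the five families of problems
distinguished by \citet{jame64}, the alternative hypothesis enters the
density of these eigenvalues through a hypergeometric function
${}_pF_q$ of two $r\times r$ matrices. For an alternative of rank one,
\citet[Proposition 1]{dj14} expressed this function as a contour
integral of a scalar ${}_pF_q$. The study of power in high dimensions
by \citet{jo20} rests on their formula.

The original proof is brief for complex data, and for real data with
$r$ even. For odd $r$ the integrand has a branch point at infinity,
and a much longer argument is given. It starts from an average over
the orthogonal group and takes the ${}_0F_0$ case from
\citet{omh13}. It then obtains ${}_0F_q$ from a $q$-fold loop integral
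of Erd\'elyi, treats ${}_1F_0$ separately, and reaches the other
orders by induction, with two analytic continuations in the
parameters.

We show that none of these steps is needed. When the integrand is
expanded at infinity, the formula becomes Cauchy's integral for the
Taylor coefficients of the scalar ${}_pF_q$, except that for odd $r$
the index of the coefficient is fractional. As functions of the index,
the integral and the coefficient obey the same first order recurrence.
Their ratio is therefore periodic, and it grows too slowly to be
anything but constant. This treats all orders $(p,q)$ together, and it
is not confined to real matrices.

One qualification should be made at the outset. The original statement
does not mention convergence, yet for odd $r$ the integral can
diverge, and it always does so if $q\ge p+2$. We prove the formula in
every case in which its right side is defined.

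Section 2 states the result and proves the parts with integer index.
Section 3 illustrates the question of convergence, and is not used in
the proof. Section 4 deals with fractional index.

\section{Contour formula for rank one}

Fix $\alpha>0$; real and complex matrices correspond to $\alpha=2$ and
$\alpha=1$. Write $(c)_u=\Gamma(c+u)/\Gamma(c)$, understood as the
rising factorial when $u=0,1,2,\ldots$. For $a\in\mC^p$ and
$b\in\mC^q$, with no $b_l$ in $\{0,-1,-2,\ldots\}$, put
\[
  \rho_u=\rho_u(a,b)=\frac{(a_1)_u\cdots(a_p)_u}{(b_1)_u\cdots(b_q)_u},
  \qquad
  {}_pF_q(a,b;s)=\sum_{k=0}^\infty\rho_k\frac{s^k}{k!}.
\]
This function is entire if $p\le q$, and continues analytically to
$\mC\setminus[1,\infty)$ if $p=q+1$.

Let $Y$ be an $r\times r$ positive definite matrix with eigenvalues
$y_1,\ldots,y_r$, the largest being $\|Y\|$. The one-row Jack
polynomials $C_k^\alpha(Y)$ have the generating function
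\begin{equation}
  \label{eq:gen}
  h(s)=\prod_{j=1}^r(1-y_j/s)^{-1/\alpha}=\sum_{k=0}^\infty g_ks^{-k},
  \qquad g_k=\frac{(1/\alpha)_k}{k!}\,C_k^\alpha(Y),
\end{equation}
for $|s|>\|Y\|$; see \citet[Sec.~2]{stan89} or
\citet[Sec.~VI.10]{macd95}. This may serve as their definition, and we
use nothing else about them. If $X$ has rank one, with nonzero
eigenvalue $x$, the function of two matrix arguments is defined by
\begin{equation}
  \label{eq:def}
  {}_pF_q^\alpha(a,b;X,Y)
  =\sum_{k=0}^\infty\frac{\rho_k\,g_k}{(r/\alpha)_k}\,x^k .
\end{equation}

Take $x>0$ and $R>\|Y\|$. If $p=q+1$, we start in the range
$x\|Y\|<1$, where \eqref{eq:def} converges, and require also that
$xR<1$. The Hankel contour $\K$ runs from $-\infty$ to $-R$ along the
lower edge of the negative axis, once counterclockwise around $|s|=R$,
and back along the upper edge. Of course it may then be deformed as
Cauchy's theorem allows. An integral over $\K$ is the limit, as
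$T\to\infty$, of the integral over the part $\K_T$ on which
$|s|\le T$. Powers take principal values, with $\arg s=\pm\pi$ on the
two edges, so that on $\K$
\[
  \Delta(s)=\prod_{j=1}^r(s-y_j)^{-1/\alpha}=s^{-r/\alpha}h(s).
\]
Finally, given $m$, let $\rho'_u=\rho_u(a-m,b-m)$, where $m$ is
subtracted from every entry. Since $(c-m)_{m+k}=(c-m)_m(c)_k$, we have
\begin{equation}
  \label{eq:shift}
  \rho'_{m+k}=\rho'_m\,\rho_k .
\end{equation}

Here is the result of \citet{dj14}, with part (iii) extended from
$\alpha=2$ to all $\alpha>0$.

\begin{proposition}
Let $p\le q+1$, and let $X$, $Y$ and $\K$ be as above.

(i) Let $r/\alpha=m+1$ with $m$ a non-negative integer. If
$a_l\notin\{1,\ldots,m\}$ and $b_l\notin\{m,m-1,m-2,\ldots\}$ for all
$l$, then
\begin{equation}
  \label{eq:main}
  {}_pF_q^\alpha(a,b;X,Y)
  =\frac{\Gamma(m+1)}{x^m\rho'_m}\,\frac1{2\pi i}
   \int_\K{}_pF_q(a-m,b-m;xs)\,\Delta(s)\dd s .
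\end{equation}

(ii) Let $r/\alpha=m+\epsilon$ with $m$ a non-negative integer and
$0<\epsilon<1$. For $a$ and $b$ as in (i),
\begin{multline}
  \label{eq:mod}
  {}_pF_q^\alpha(a,b;X,Y)\\
  =\frac{(\epsilon)_m}{x^m\rho'_m}\,\frac1{2\pi i}
   \int_\K s^{\epsilon-1}\,
   {}_{p+1}F_{q+1}\bigl((a-m,1),(b-m,\epsilon);xs\bigr)\,\Delta(s)\dd s .
\end{multline}

(iii) Let $m=r/\alpha-1$ be a non-integer, as happens for $\alpha=2$
and $r$ odd. Then \eqref{eq:main} holds whenever its right side is
defined, that is, whenever the gamma functions in $\rho'_m$ are finite
and the integral converges, even if only conditionally.

Each identity continues analytically in $x$, to all of $\mC$ if
$p\le q$, and to $x\|Y\|\in\mC\setminus[1,\infty)$ if $p=q+1$.
\end{proposition}

For ${}_0F_0$, such formulas go back to \citet{mo12}, \citet{wang12},
\citet{omh13} and \citet{forr13}; one of Forrester's derivations
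passes from integer to general $1/\alpha$ by Carlson's theorem.
Closest to our approach is \citet[Sec.~2.2.3]{mp22}, where the
${}_0F_0$ case is obtained for all $\alpha$ by termwise Laplace
inversion of \eqref{eq:gen}. \citet{pmc15} treat ${}_pF_q$ with
several spikes, under a parity condition that excludes (iii). For
parts (i) and (ii) we merely condense the argument of \citet{dj14},
which builds on Wang's, into one calculation.

\medskip
\textbf{Proof.}
The substitution $s=w/x$ shows that both sides of each formula depend
on $x$ and $Y$ only through $xY$. We may therefore take $x=1$.

If we allow $\epsilon=1$, the parameters $1$ and $\epsilon$ in
\eqref{eq:mod} cancel, and (i) becomes a case of (ii). The scalar
function in \eqref{eq:mod} is $f(s)=\sum_n\rho'_ns^n/(\epsilon)_n$,
and the rest of the integrand is
$s^{\epsilon-1}\Delta(s)=s^{-m-1}h(s)$. As $m$ is an integer, the two
edges of $\K$ cancel. On the circle, \eqref{eq:gen} converges
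uniformly, so Cauchy's formula and \eqref{eq:shift} give
\[
  \frac1{2\pi i}\int_\K f(s)s^{-m-1}h(s)\dd s
  =\sum_{k=0}^\infty g_k\frac{\rho'_{m+k}}{(\epsilon)_{m+k}}
  =\frac{\rho'_m}{(\epsilon)_m}
   \sum_{k=0}^\infty\frac{\rho_k\,g_k}{(r/\alpha)_k}.
\]
By \eqref{eq:def}, this proves (i) and (ii). Section 4 justifies the
same calculation for (iii).

For the last assertion, note that in the variable $w$ each right side
involves $x$ only through the factor $h(w/x)$, which is analytic off
the segment from $0$ to $x\|Y\|$. The continuation is obtained by
bending a bounded part of the contour so as to keep this segment
inside and, if $p=q+1$, to keep $[1,\infty)$ outside. The remote parts
of the edges cancel in (i) and (ii). In (iii) they contribute a
convergent power series in $x$, by \eqref{eq:parts} below with $R$
enlarged.

\section{Examples}

In the test for equality of two covariance matrices, the relevant
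function is ${}_1F_0(a;s)=(1-s)^{-a}$, with $2a$ the total degrees of
freedom. On each edge of $\K$, the integrand of \eqref{eq:main} is a
constant multiple of $|s|^{-a-1}\{1+O(|s|^{-1})\}$. For non-integer
$m$, the integral thus converges when $\Re a>0$, as it does in the
statistical problem, and diverges when $a<0$. So the proviso in (iii)
cannot be dropped.

More generally, let $q-1\le p\le q+1$. The classical expansions for
large argument \citep[Secs.~16.8, 16.11]{nist10} show that, for each
$\delta>0$, as $t\to+\infty$,
\[
  {}_pF_q(c,d;-t)=\sum_{l=1}^pO\bigl(t^{\delta-\Re c_l}\bigr)+E(t).
\]
Here $E$ is zero or exponentially small if $p\ge q$, while if $p=q-1$,
\[
  E(t)=t^\chi\bigl\{C\cos(2\sqrt t+\pi\chi)+O(t^{-1/2})\bigr\},
  \qquad 2\chi=\tfrac12+\textstyle\sum c_l-\sum d_l .
\]
Putting $c=a-m$ and $d=b-m$, we find that the integral in (iii)
converges if every $\Re a_l>0$ and, when $p=q-1$, also
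$\Re(\sum b_l-\sum a_l)>-m-\frac12$. For real data $m\ge-\frac12$, and
so these conditions hold in all five of James' cases
${}_0F_0$, ${}_0F_1$, ${}_1F_0$, ${}_1F_1$ and ${}_2F_1$, whose
parameters are positive.

\medskip
\textit{Remark.} \
These conditions describe a nonempty open set of parameters, and
\eqref{eq:def} is analytic in $(a,b)$. Hence \eqref{eq:main} holds for
the remaining parameters as well if its right side is interpreted by
analytic continuation, as in \citet[Sec.~4]{dj14}. For $q\ge p+2$
there is nothing to continue: we shall see at the end of Section 4
that the integral in (iii) never converges. Formula \eqref{eq:mod} is
still available for those orders.

\section{Fractional case, non-integer $m$}

We now prove (iii), again with $x=1$. Write
\[
  f(s)={}_pF_q(a-m,b-m;s)=\sum_{n=0}^\infty\phi(n)s^n,
  \qquad \phi(u)=\frac{\rho'_u}{\Gamma(u+1)},
\]
and set
\[
  M_T(u)=\frac1{2\pi i}\int_{\K_T}f(s)s^{-u-1}\dd s,
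  \qquad M(u)=\lim_{T\to\infty}M_T(u).
\]
Cauchy's formula says that $M(n)=\phi(n)$ for integers $n\ge0$. What
we need instead is
\begin{equation}
  \label{eq:goal}
  M(m+k)=\phi(m+k),\qquad k=0,1,2,\ldots .
\end{equation}

For $f(s)=e^s$ this is Hankel's integral for $1/\Gamma$. In general it
is a loop form of the classical Mellin transform of ${}_pF_q$, an
instance of Ramanujan's master theorem. We prove it directly, from
convergence alone, by combining two old ideas. One is the passage from
a differential equation to a recurrence, due to Pincherle and Mellin
\citep[see][]{mp03}. The other is the use of periodicity and growth in
a strip, as in Wielandt's characterization of the gamma function
\citep[see][]{remm96}.

\subsection{Termwise integration}

The two edges of $\K_T$ together contribute
\[
  -\frac{\sin\pi u}{\pi}\int_R^Tf(-t)\,t^{-u-1}\dd t
\]
to $M_T(u)$. In the same way, since $\sin\pi m\ne0$, the convergence
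assumed in (iii) is that of $\int_R^\infty f(-t)t^{-m-1}h(-t)\dd t$.
The function $1/h(-t)$ is bounded and monotone on $[R,\infty)$, so by
Abel's test $W(t)=\int_t^\infty f(-\tau)\tau^{-m-1}\dd\tau$ exists.
Integration by parts gives
\begin{equation}
  \label{eq:parts}
  \int_R^Tf(-t)\,t^{-u-1}\dd t
  =\Bigl[-W(t)\,t^{m-u}\Bigr]_R^T-(u-m)\int_R^TW(t)\,t^{m-u-1}\dd t .
\end{equation}
Now $W$ is bounded and tends to $0$, while the circle contributes to
$M_T(u)$ an entire function of size $O(R^{-\Re u}e^{\pi|\Im u|})$. We
can therefore read off that
\begin{itemize}
\item[(a)] $M$ is analytic for $\Re u>m$, and $M(u)\to M(m)$ as
  $u\downarrow m$;
\item[(b)] $M(u)=O(|u|e^{\pi|\Im u|})$ in any strip
  $N\le\Re u\le N+1$ with $N>m+1$;
\item[(c)] $|M_T(m+k)|\le CR^{-k}$, with $C$ independent of $T$ and of
  $k\ge0$.
\end{itemize}

Integrate \eqref{eq:gen} term by term over $\K_T$, and let
$T\to\infty$. By (c) and $\sum|g_k|R^{-k}<\infty$, the limit passes
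inside the sum. Granting \eqref{eq:goal} and using \eqref{eq:shift},
we get
\[
  \frac1{2\pi i}\int_\K f(s)\Delta(s)\dd s
  =\sum_{k=0}^\infty g_kM(m+k)
  =\frac{\rho'_m}{\Gamma(m+1)}
   \sum_{k=0}^\infty\frac{\rho_k\,g_k}{(m+1)_k},
\]
which is \eqref{eq:main}. It remains to prove \eqref{eq:goal}.

\subsection{Recurrence}

Let $P(u)=\prod_{l=1}^p(u+a_l-m)$ and
$Q(u)=(u+1)\prod_{l=1}^q(u+b_l-m)$, so that
$Q(u)\phi(u+1)=P(u)\phi(u)$. We claim that also
\begin{equation}
  \label{eq:rec}
  Q(u)M(u+1)=P(u)M(u),\qquad \Re u>m+1 .
\end{equation}

With $\theta=s\,{\rm d}/{\rm d}s$, the recurrence for $\phi$ and
$Q(-1)=0$ give the hypergeometric equation
$Q(\theta)(f/s)=P(\theta)f$. Both $Q(\theta)-Q(u)$ and
$P(\theta)-P(u)$ are divisible by $\theta-u$, and so
\[
  Q(u)\,f(s)/s-P(u)\,f(s)=(\theta-u)\,G(s,u).
\]
Here $G$ is a polynomial in $u$ of degree at most $q$. Its
coefficients are linear combinations of the $\theta^jf$ and
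$\theta^j(f/s)$, and so agree on the two edges of $\K$. After
multiplication by $s^{-u-1}$, the right side is the derivative of
$s^{-u}G(s,u)$. Hence
\begin{equation}
  \label{eq:bdry}
  Q(u)M_T(u+1)-P(u)M_T(u)=-\frac{\sin\pi u}{\pi}\,T^{-u}\,G(-T,u).
\end{equation}

Choose $q+1$ distinct non-integer values of $u$ in $(m,m+1)$. At each
of them the left side has a finite limit as $T\to\infty$, and so
$G(-T,u)=O(T^{m+1})$. By Lagrange interpolation, the same bound holds
for every fixed $u$. The right side of \eqref{eq:bdry} thus tends to
$0$ when $\Re u>m+1$, which proves \eqref{eq:rec}.

\subsection{Periodicity}

Take an integer $N>m+1$ so large that all $N+a_l-m$ and $N+b_l-m$ have
positive real part. For $\Re u\ge N$, the functions $\phi$, $P$ and
$Q$ have no zeros or poles. There $\psi=M/\phi$ is analytic and, by
\eqref{eq:rec}, satisfies $\psi(u+1)=\psi(u)$. So $\psi$ extends to an
entire function of period $1$.

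Let $u=\sigma+iv$ with $N\le\sigma\le N+1$. By Stirling's formula,
each gamma function of $u$ in $\phi$ has modulus $e^{-\pi|v|/2}$, up
to factors bounded by powers of $|u|$. There are $p$ of these in the
numerator and $q+1$ in the denominator. With (b), this gives, for some
constant $A$,
\begin{equation}
  \label{eq:growth}
  \psi(u)=O\bigl(|u|^Ae^{(p+1-q)\pi|v|/2}\bigr),
\end{equation}
and the exponent is at most $\pi|v|$. The Fourier coefficient
\[
  \int_N^{N+1}\psi(\sigma+iv)\,e^{-2\pi in(\sigma+iv)}\dd\sigma
\]
does not depend on $v$, and it is $O(|v|^Ae^{\pi|v|+2\pi nv})$ for
large $|v|$. Letting $nv\to-\infty$ shows that it vanishes for every
$n\ne0$. So $\psi$ is constant, and $\psi(N)=1$ by Cauchy's formula.

Thus $M=\phi$ for $\Re u\ge N$. By (a), the equality extends to
$\Re u>m$, and then to $u=m$, where $\phi$ is continuous because the
$\Gamma(a_l)$ are finite. This proves \eqref{eq:goal}, and with it
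Proposition 1. \qed

\medskip
\textit{Remark.} \
If $q\ge p+2$, then \eqref{eq:growth} forces $\psi\to0$ as
$|v|\to\infty$, which is incompatible with $\psi=1$. For these orders,
then, the integral in (iii) diverges for every choice of $a$ and $b$
that makes the gamma functions in $\rho'_m$ finite.

\end{document}
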